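# Decidability of Inferring Linear Integer Invariants for Flat Programs with Non-Oscillating Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that decides whether an integer program has an inductive invariant in quantifier free linear integer arithmetic (QFLIA), provided that its loops are not nested, have branch-free affine bodies, and have guards that do not oscillate. The update matrices are arbitrary, and every counted loop meets the condition on guards. When the loops have polynomial growth, we also decide the existence of an invariant in full Presburger arithmetic. Safety is undecidable for both classes of programs.

## 1 Introduction

A verifier that has not yet found a linear inductive invariant would like to know whether to keep searching. Shoham [1] proved that in general no algorithm can tell. Her proof first exhibits a safe program, made of two consecutive counted loops, and shows by a convexity argument that it has no QFLIA invariant. It then runs this program alongside a counter machine.

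We show that the first step can be automated for a large class of programs. A program is *flat* if its loops are not nested and their bodies are branch-free and affine. The initial condition, the property, and the transitions outside loops may be arbitrary QFLIA formulas. We prove the following.

1. The existence of a QFLIA invariant is decidable for flat programs with non-oscillating guards. This covers counted loops with arbitrary affine bodies, and arbitrarily guarded loops whose matrices have real eigenvalues (Theorem 1).
2. The existence of a Presburger invariant is decidable for flat programs of polynomial growth (Theorem 1).
3. On every non-flat control-flow graph both problems are undecidable. On flat graphs without the condition on guards, the QFLIA problem is at least as hard as the Positivity problem for linear recurrences (Theorem 2).

The closest earlier results concern a single unguarded loop started at a single point. Fijalkow et al. [2] decide whether a closed real semilinear invariant separates such an orbit from a target point, and prove undecidability for two updates. Lefaucheux et al. [3] show that a Presburger invariant always separates an integer orbit from an unreachable point. For flat programs whose matrices generate finite monoids, the reachable set is itself Presburger definable [4]. In all these decidable cases safety is decidable too, and none of them covers the example of [1]. Convex polyhedral invariants are shown to be undecidable in [5], and nonlinear languages are treated in [6,7]. The study of inference as a problem distinct from safety, and of certificates that no invariant exists, was pursued for universally quantified invariants in [8,9].

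An invariant fails to exist exactly when an error can be reached by a run that may jump between states that no linear formula distinguishes. Such a run can have infinitely many steps and jumps. Our main task is to replace it by a finite, checkable object. We borrow chains and their analysis on projective space from Conley and Selgrade [10,11], and the description of orderings by lists of vectors from Robbiano [12].

## 2 The Problem of Inferring Linear Invariants for Flat Programs

A *program* has a finite control-flow graph whose edges carry QFLIA relations over integer variables. We require that each edge lying on a cycle is a *guarded affine assignment*: a QFLIA guard together with an update $x:=Bx+b$ with integer $B,b$. Counting the program counter among the $d$ variables, we obtain a QFLIA transition relation $\mathit{Tr}$. An initial condition $\mathit{Init}$ and a property $P$ are also given in QFLIA.

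We identify a state $x\in\mathbb Z^d$ with $(1,x)\in\mathbb Z^{d+1}$, call such vectors *integer points*, and write $\mathbf 1$ for the added coordinate. Atomic formulas then read $\ell\ge0$ for linear forms $\ell$. On each simple cycle we fix a base location. One turn of the cycle from there is described by a guard $\Gamma_0$ and an integer matrix $A$.

**Definition 1.** A program

- is *flat* if every location lies on at most one simple cycle;
- has *non-oscillating guards* if, for every simple cycle, each form $\ell$ in $\Gamma_0$ satisfies $\ell\circ Q(A)=0$ for some nonzero polynomial $Q$ each of whose roots has a real power (with positive integer exponent);
- has *polynomial growth* if, for every simple cycle, all eigenvalues of $A$ have modulus at most $1$.

The second condition constrains only the quantities that the guards read. For a loop `while (z>0) {z--; ...}` in which the rest of the body does not modify $z$, we can take $Q=(X-1)^2$. Polynomial growth implies non-oscillating guards, since by Kronecker's theorem the eigenvalues are then zero or roots of unity.

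We write LIA for Presburger arithmetic. By quantifier elimination, it is QFLIA extended with congruences.

**Definition 2 (Inference of $\mathcal L$ invariants).** Let $\mathcal L$ be QFLIA or LIA. An *$\mathcal L$ invariant* is an $\mathcal L$ formula that is implied by $\mathit{Init}$, is preserved by $\mathit{Tr}$, and implies $P$. The *inference problem* asks whether one exists.

*Remark 1.* Safety is undecidable for flat programs of polynomial growth. A counted loop multiplies two natural numbers. A flat program can therefore guess natural numbers, evaluate two polynomials with nonnegative coefficients, and assert that the values differ. This expresses Hilbert's tenth problem [13]. Accordingly, when our algorithm reports that there is no invariant, it does not say whether the program is safe.

## 3 Decidability of Linear Invariant Inference

Invariants can be enumerated and checked. It therefore suffices to show that their absence always has a checkable witness.

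### 3.1 Warmup: a witness of absence

In the example of [1], the first loop ends in the state
$$(x,z_1,z_2,y_1,y_2)=(n,0,2n,n^2,0).$$
The second loop adds $x$ to $y_2$ exactly $z_2$ times, and the program asserts $y_2=2y_1$.

Let $n=k!$. For large $k$, any given LIA formula has the same truth value at this state and at $(n,0,2n,2n^2,0)$. The assertion fails from the latter state, so there is not even an LIA invariant.

Both families of states have the same finite description. They grow fastest along $(0,0,0,1,0)$, next along $(1,0,2,0,0)$, and are eventually zero modulo every integer. Our witnesses are sequences of such descriptions. The difficulty is to determine which descriptions a loop can connect.

### 3.2 Types and pseudo-runs

We work in an $\aleph_1$-saturated nonstandard extension ${}^*\mathbb R$ of the reals. *Saturation* is the principle that countably many internal conditions have a common solution if every finite subfamily does. We also use transfer, overspill and internal induction. Formulas, forms and subspaces are always standard. Sequences $x_0,\dots,x_H$ are internal, with $H\in{}^*\mathbb N$. Their indices are called *times*, and a *galaxy* is a maximal set of times at finite distance from each other.

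Let $\mathcal B$ be a countable Boolean algebra of subsets of a set $S$, and let $R\subseteq S\times S$. A member of $\mathcal B$ is *inductive* if it is preserved by $R$. For $s,t\in{}^*S$, write $s\equiv t$ if they lie in the same members of $\mathcal B$. A *pseudo-run* is a sequence $s_0,\dots,s_H$ such that for each $h<H$ some $(s,s')\in{}^*R$ satisfies $s\equiv s_h$ and $s'\equiv s_{h+1}$.

**Lemma 1.** For $X,X'\in\mathcal B$, there is a pseudo-run from $X$ to $X'$ iff no inductive member contains $X$ and avoids $X'$. For $s,t\in{}^*S$, there is a pseudo-run with $s_0\equiv s$ and $s_H\equiv t$ iff every inductive member containing $s$ contains $t$.

*Proof.* Inductive members are preserved along pseudo-runs, by internal induction. Conversely, take a finite subalgebra, containing $X$ and $X'$ in the first case. Draw an edge between two atoms if $R$ relates an element of the first to an element of the second. The atoms reachable from the source form an inductive set, so they include a target atom. Thus a pseudo-run exists relative to each finite subalgebra, and saturation applies. ∎

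Let $K\subseteq\mathbb R$ be a number field and $V$ a finite-dimensional $K$-space. A *form* is an element of the dual $V^*$. A *formula* is a Boolean combination of conditions $\ell\ge0$. A *point* is an element of $V\otimes{}^*\mathbb R$, and its *type* is the function $\ell\mapsto\operatorname{sign}\ell(x)$. Linear maps over $K$ act on types. A sequence of types converges if each sign is eventually constant.

The *direction* of a nonzero point $x$ is the standard part of $x/\|x\|$, up to a positive factor. The type determines the direction, since distinct directions are strictly separated by a form.

A *stack* is a finite list $(u_1,\dots,u_k)$ of real vectors. It denotes the type that gives $\ell$ the sign of the first nonzero $\ell(u_i)$, or $0$ if there is none. This is the type of $\sum_i t^{-i}u_i$ for positive infinite $t$. Every type has a stack: take its direction, restrict the type to the forms that vanish on that direction, and repeat, extending each functional obtained to all of $V^*$. We write $w\ltimes r$ for the type obtained by putting $w$ in front of a stack for $r$.

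For $V=\mathbb Q^{d+1}$, an *integer type* is the type of a possibly nonstandard integer point. Such a point also has a *residue* in $\{1\}\times\widehat{\mathbb Z}^d$, which records it modulo every standard integer. Its type determines the QFLIA formulas it satisfies. Its type and residue together determine the LIA formulas. A residue $\xi$ is *compatible* with a type if every integer form that vanishes on the type vanishes at $\xi$.

**Lemma 2.** The integer types are those with a stack $(u_1,\dots,u_k,b)$ where $\mathbf 1(u_i)=0$ and $b$ is a standard integer point. Each is realized with every compatible residue.

*Proof.* Given an integer point, run the construction above until all remaining forms are finite. Their values are then standard rationals, and by transfer some standard integer point $b$ has the same values.

Conversely, let $U$ be the smallest rational subspace whose real span contains the $u_i$, and let $\Lambda=U\cap\mathbb Z^{d+1}$. Since $\Lambda$ is a direct summand, the compatible residues form $b+\Lambda\otimes\widehat{\mathbb Z}$. For infinite $t$, round $b+\sum_i t^{k+1-i}u_i$ to a point of $b+{}^*\Lambda$ in a prescribed class modulo a standard $M$. The error is finite, and each form is either infinite or constant on $b+U$. So the type is unchanged. Saturation handles all $M$ at once. ∎

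We call $b+U$ the *hull* of the type.

Now let $f$ be an invertible linear map of $V$. Write $p\le q$ if every formula that is preserved by $f$ over the reals and holds at $p$ also holds at $q$. By Lemma 1, this means that there is a *pseudo-orbit* from $p$ to $q$: a sequence of points in which $x_{h+1}$ has the type of $fx_h$. The relation $\le$ is a preorder and is closed under limits. It is preserved by $f$ and by passing to quotients by invariant subspaces. Replacing $f$ by $f^{-1}$ reverses it.

### 3.3 Unipotent loops

In this subsection $f=1+N$ with $N$ nilpotent. We start with a discrete version of Thom's lemma.

**Lemma 3.** Every form changes sign finitely often along a pseudo-orbit, and $\le$ is antisymmetric.

*Proof.* Take a finite set of forms closed under $\ell\mapsto\ell N$. Consider the graph on their sign vectors that has, for each $x$, an edge from the signs at $x$ to the signs at $fx$. Suppose that some form changes sign along a cycle. By nilpotence, there is such a form $\ell$ for which $\ell N$ has constant sign. The sign of $\ell$ is then monotone along the cycle, a contradiction.

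So the graph is acyclic apart from self-loops, which gives the first claim. The second follows because the sign vectors reachable from a given one define an inductive formula. ∎

Write $f^m=\sum_j m^jB_j$. For each type $r$, the limits $r^\pm=\lim_{m\to\infty}f^{\pm m}r$ exist and are fixed by $f$. Their stacks are obtained by replacing each vector $u$ with the vectors $(\pm1)^jB_ju$, in order of decreasing $j$.

Define $p\vdash q$ on fixed types, simultaneously for all unipotent maps, by the following rules.

- **(R0)** The relation $\vdash$ is transitive. If $q\vdash p$ for $f^{-1}$, then $p\vdash q$ for $f$.
- **(R1)** $r^-\vdash r^+$ for every type $r$.
- **(R2)** $w\ltimes r\vdash(w+a)\ltimes r$, if $r$ is fixed, $Nw=0$, and $a$ is a direction of $Nr$.

For the last two rules, let $u\ne0$ satisfy $Nu=0$. Let $\pi$ be the quotient by the smallest $K$-subspace whose real span contains $u$. This subspace lies in $\ker N$. Suppose that $p,q$ are fixed and $\pi p\vdash\pi q$.

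- **(R3)** $u\ltimes p\vdash u\ltimes q$.
- **(R4)** $p\vdash u\ltimes q$, if $u$ is a direction of $Nq$.

**Proposition 1.** For fixed types, $p\le q$ iff $p\vdash q$.

*Proof.*

**$\Leftarrow$:** Rules (R0) and (R1) follow from the properties of $\le$.

For (R2), let $r=(u_1,\dots,u_k)$, let $j$ be the first index with $Nu_j\ne0$, and rescale so that $Nu_j=a$. Since $Nr$ is fixed, $Na=0$, so $f^mu_j=u_j+ma$. A form that vanishes on $u_1,\dots,u_j$ vanishes on $a$, as otherwise it would have opposite signs at $fr$ and $f^{-1}r$. Put $y_m=\sum_{i\le j}m^{(j-i)/k}u_i$. The map $f^m$ sends
$$(mw+y_m,\ u_{j+1},\dots,u_k)\quad\text{to}\quad(m(w+a)+y_m,\ f^mu_{j+1},\dots,f^mu_k).$$
The left side converges to $w\ltimes r$. The right side converges to $(w+a)\ltimes r$, because a form that vanishes on $u_1,\dots,u_j$ receives from the tail its sign at $f^mr=r$.

For (R3), let $\varphi$ be inductive. In $\varphi$, replace each atom $\ell\ge0$ with $\ell(u)\neq0$ by its truth value at $u$. The result is a formula on the quotient, saying that $\varphi(x+tu)$ holds for all large $t$. It is inductive because $fu=u$. It holds at $\pi r$ iff $\varphi$ holds at $u\ltimes r$.

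For (R4), let $\varphi$ be inductive and true at $p$. Its image under $\pi$ is definable, by Fourier–Motzkin elimination, and inductive. So $\varphi$ holds at some type $r$ with $\pi r=\pi q$. It also holds at $r^+$, and $\pi r^+=\pi q$. Since $N$ factors through $\pi$, we have $Nr^+=Nq$. By (R2) with $w=0$, $\varphi$ holds at $u\ltimes r^+=u\ltimes q$.

**$\Rightarrow$:** We use induction on $\dim V$. Take a pseudo-orbit from $p$ to $q$.

*Cutting the pseudo-orbit.* Let $e_i$ be coordinates, and let $\Phi$ consist of the forms $e_iN^k$ and $e_iN\pm e_jN$. By Lemma 3, their signs change in only finitely many galaxies. If $r$ is a type in such a galaxy, then by saturation $r^-$ and $r^+$ occur at small infinite distances before and after it. They are related by (R1). We may therefore assume that the signs of $\Phi$ are the same at $f^mx_h$ for all times $h$ and all standard $m\in\mathbb Z$.

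If $Nx_h=0$ throughout, then $p=q$ and (R1) applies. Otherwise, let $a(h)$ be the direction of $Nx_h$, normalized in the maximum norm. We have $Na(h)=0$. If not, take $k$ maximal with $N^{k+1}a(h)\neq0$, and $i$ with $e_iN^{k+1}a(h)\ne0$. Then $e_iN^kf^ma(h)$ is a nonconstant affine function of $m$, so $e_iN^{k+1}$ changes sign along $f^mx_h$.

A single form $e=\pm e_i$ satisfies $e(a(h))=1$ for all $h$, and $e(x_h)$ has constant sign. Reversing time replaces $a(h)$ by $-a(h)$ and $e$ by $-e$. By (R0), we may thus assume $e(x_h)\ge0$.

*Selecting finitely many times.* Let $v,v'$ be the directions of $p,q$. Both lie in $\ker N$. The set $S=\{v\}\cup\{a(h):h\le H\}$ is compact, by saturation. A small perturbation of $e$ is strictly positive on $S$, so the convex cone generated by $S$ is closed.

This cone contains $v'$. Otherwise, some form $\ell$ is strictly positive on $S$ and negative at $v'$. Then $\ell(x_0)>0$, and $\ell(Nx_h)>0$ for all $h$. Internal induction gives $\ell(x_H)>0$, a contradiction. Hence
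$$v'=\alpha v+\sum_{j=1}^k\beta_j\,a(h_j),\qquad \alpha\ge0,\quad\beta_j>0,\quad h_1\le\dots\le h_k,$$
with $k$ finite.

*Building the derivation.* Let $r_j$ be the forward limit of the type of $x_{h_j}$. Then $Nr_j$ has direction $a(h_j)$, and
$$p=:r_0\le r_1\le\dots\le r_k\le r_{k+1}:=q.$$
Put $w_j=\alpha v+\sum_{i\le j}\beta_ia(h_i)$. For $j\ge1$ this vector is nonzero, since $e(w_j)>0$. Whenever $w_j\neq0$, the induction hypothesis and (R3) give $w_j\ltimes r_j\vdash w_j\ltimes r_{j+1}$. For $1\le j\le k$, (R2) gives $w_{j-1}\ltimes r_j\vdash w_j\ltimes r_j$.

If $\alpha>0$, these steps lead from $p=w_0\ltimes r_0$ to $w_k\ltimes q=q$. If $\alpha=0$, we start instead with $p\vdash w_1\ltimes r_1$, which follows from the induction hypothesis and (R4). ∎

### 3.4 Arbitrary loops

Call an invertible map $f$ *regular* if the multiplicative group generated by its eigenvalues and their moduli is torsion-free. Its real eigenvalues are then positive. Every invertible $f$ has a computable regular power: use any multiple of the number of roots of unity in the field generated by these numbers. From now on $f$ is regular.

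A *rotation* is a real operator that acts on each generalized eigenspace as a scalar of modulus $1$, the scalar being $1$ for real eigenvalues. Write $f=Tg$, where $T$ is the rotation with scalars $\lambda/|\lambda|$. Then
$$g^m=\sum_{\rho,j}\rho^mm^jB_{\rho,j},$$
where $\rho$ ranges over the moduli of the eigenvalues. Rotations, $g$, and the $B_{\rho,j}$ are real polynomials in $f$.

Types can oscillate forever under $f$, so we introduce a coarser description. A *subsystem* is an $f$-invariant subspace $Y\subseteq V^*$. The *shape* of a point $x$ records, for each subsystem $Y$, the direction of the restriction $x|_Y$, or the fact that $x|_Y=0$. The type determines the shape. A *chain* is a sequence of points in which $x_{h+1}$ has the shape of $fx_h$. Chains for $g$ are defined likewise, with the same subsystems. Every pseudo-orbit is a chain. The same subsystems vanish at all points of a chain.

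Given a stack $r$, define $r^\pm$ by replacing each vector $u$ with the vectors $(\pm1)^jB_{\rho,j}u$, in decreasing lexicographic order of $(\rho^{\pm1},j)$. As shapes, $r^\pm$ are the limits of $g^{\pm m}r$, and are fixed by $g$. Since $T^m$ returns arbitrarily close to $1$, they are also limits of subsequences of $f^{\pm m}r$. By saturation, a chain of infinite length $H$ from $p$ to $q$ has shapes $p^+$ and $q^-$ at times $m$ and $H-m$, for some infinite $m\le H/3$.

Fix a formula $\varphi$, and let $Y_\ell$ be the subsystem generated by $\ell$. A point $x$ is *$\varepsilon$-clear* if $|\ell(x)|\ge\varepsilon\|x|_{Y_\ell}\|$ for every form $\ell$ in $\varphi$. It is *clear* if this holds for some standard $\varepsilon>0$. At a clear point, the directions on the $Y_\ell$ determine the truth value of $\varphi$.

**Lemma 4.**

(a) For every point $x$, the point $f^mx$ is clear for all but finitely many $m\in\mathbb Z$.

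(b) There are standard $\varepsilon>0$ and $D$ such that any $D$ consecutive points of a chain include an $\varepsilon$-clear one.

(c) If a chain of infinite length leads from a point of type $p$ to a point of type $q$, then $p\le q$.

(d) A shape fixed by $f$ determines the type.

*Proof.* If $u$ is the direction of $x|_{Y_\ell}$, then $\ell(f^mu)$ is a nonzero linear recurrence sequence. No quotient of distinct characteristic roots is a root of unity. By the Skolem–Mahler–Lech theorem [14], such a sequence has finitely many zeros. This proves (a).

By (a) and saturation, there are $\varepsilon,D$ such that for every $x$ one of $x,\dots,f^{D-1}x$ is $2\varepsilon$-clear. On a chain, $x_{h+m}$ has the shape of $f^mx_h$ for finite $m$. This proves (b).

For (c), let $\varphi$ be inductive and true at $x_0$. If $\varphi$ holds at $x_h$, $m\ge0$ is finite, and $x_{h+m}$ is clear, then $\varphi$ holds at $x_{h+m}$. By (b) and internal induction, it holds at all $\varepsilon$-clear points of the chain. Hence it holds at $f^{-m}x_H$ for some finite $m\ge0$, and so at $x_H$.

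For (d), the direction on $Y_\ell$ is an eigenvector, so it cannot vanish on the generator $\ell$. Every point of this shape is therefore clear for every formula. ∎

For the rest of this subsection, $V$ is a rational space. A real vector *has modulus $\rho$* if it lies in the sum of the generalized eigenspaces with $|\lambda|=\rho$. A shape is *pure* if each of its directions has a modulus. Its *profile* $\mu$ assigns to each nonzero subsystem that modulus, or $0$ if the subsystem vanishes.

The shapes $r^+$ and $r^-$ are always pure. Their profiles give, on each $Y$, the largest and the smallest modulus of a nonzero component of the direction of $r$. So $r$ is pure iff these two profiles agree.

Let $r^+=(u_1,\dots,u_k)$, and let $Z_j$ be the largest subsystem on which $u_1,\dots,u_j$ vanish. Then $\mu(Y)$ is the modulus of $u_j$ for the first $j$ with $Y\not\subseteq Z_j$, or $0$ if there is none. Merging equal neighbours, we describe each profile by a flag of subsystems
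$$V^*=Y_0\supsetneq Y_1\supsetneq\dots\supsetneq Y_s=0$$
and labels $\rho_1,\dots,\rho_s$ with $\rho_i\ne\rho_{i+1}$. Here $\mu(Y)=\rho_i$ for the first $i$ with $Y\not\subseteq Y_i$.

**Lemma 5.** On a chain, impure shapes occur in only finitely many galaxies. The profile is constant on every interval of pure shapes.

*Proof.* Fix a nonvanishing subsystem $Y$ and a threshold $\rho$. Let $\kappa(x)\in[0,\infty]$ be the ratio of the norms of the components of $x|_Y$ with moduli $>\rho$ and $\le\rho$. For suitable norms, $f$ multiplies $\kappa$ by a factor between two constants greater than $1$. The standard part of $\kappa$ depends only on the shape. So there is $\theta>1$ such that $\kappa(x_h)\ge c$ implies $\kappa(x_{h+1})\ge\theta c$ for each standard $c>0$.

Thus, if $\kappa(x_h)$ is not infinitesimal, then $\kappa$ is infinite in all later galaxies. Writing $\mu_h^\pm$ for the profile of $x_h^\pm$, we get
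$$\mu_h^-\le\mu_h^+\le\mu_{h'}^-\qquad\text{whenever $h'$ is in a later galaxy than $h$.}$$
Also, if $\kappa$ passes from infinitesimal to infinite values, then the first time with $\kappa\ge1$ is impure. This proves the second claim.

For the first claim, it suffices to show that a pointwise totally ordered set of profiles is finite. Split it into finitely many classes according to $\rho_1$, $\dim Y_1$ and $\rho_2$. Let $\mu\le\mu'$ be in one class, and suppose $Y_1\ne Y_1'$. Neither space contains the other, so
$$\rho_2=\mu(Y_1)\le\mu'(Y_1)=\rho_1=\mu(Y_1')\le\mu'(Y_1')=\rho_2,$$
which is impossible. Hence $Y_1$ is constant on the class. Restrict to $Y_1$ and use induction on the dimension. ∎

We now extract unipotent systems from a fixed profile. For $\rho_i\neq0$, the $i$-th *block* is $V_i=(Y_{i-1}/Y_i)^*$. If $Y_i\subsetneq Y\subseteq Y_{i-1}$, then the direction on $Y$ vanishes on $Y_i$, since otherwise $\mu(Y_i)=\rho_i$. These directions form a shape on $V_i$, realized by restricting the point to a linear complement of $Y_i$ in $Y_{i-1}$. In this shape every nonzero subsystem has a direction of modulus $\rho_i$. The shapes on the blocks determine the original shape. A chain of constant profile induces a chain on each block.

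Consider one block, with label $\rho$. Split it over $\mathbb Q$ as $V^r\oplus V^c$, where $V^r$ is the primary component for the minimal polynomial of $\rho$, and $V^c$ is the sum of the other primary components. Either summand may be zero. Every subsystem splits accordingly. On $V^c$, no eigenvalue of modulus $\rho$ is real.

On $V^r$, the only eigenvalue of modulus $\rho$ is $\rho$ itself. This is a known fact about conjugates (cf. [15]), and we include a proof. Suppose that $\lambda\bar\lambda=\rho^2$ for a conjugate $\lambda$ of $\rho$. Take any absolute value on the Galois closure. The vectors
$$(\log|\sigma\lambda|)_\sigma,\qquad(\log|\sigma\bar\lambda|)_\sigma,\qquad(\log|\sigma\rho|)_\sigma$$
have the same Euclidean length, and the third is the mean of the other two. So they are equal. By Kronecker's theorem $\lambda/\rho$ is a root of unity, and regularity gives $\lambda=\rho$.

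Let $E$ be the generalized $\rho$-eigenspace of $V^r$, as a space over $K=\mathbb Q(\rho)$. Restriction is a bijection from rational forms on $V^r$ to $K$-forms on $E$: it is injective by Galois conjugation, and the dimensions over $\mathbb Q$ agree. It matches subsystems with subsystems, because the semisimple part of $f$ is a rational polynomial in $f$ and acts on $E$ as $\rho$. Projecting to $E$ does not change a shape all of whose directions have modulus $\rho$. So our shapes and chains on $V^r$ are exactly the shapes and chains of the unipotent map $f/\rho$ on $E$ in which no nonzero subsystem vanishes.

In particular, a $g$-fixed shape $p$ gives a fixed shape on the space $E$ of each block $i$. By Lemma 4(d), this is a fixed type $p_i$. Two $g$-fixed shapes $p,q$ are *linked* if they have the same profile and $p_i\le q_i$ for all blocks $i$. No condition is placed on the summands $V^c$.

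**Proposition 2.** Let $p,q$ be $g$-fixed shapes.

(a) If a chain of infinite length and constant profile leads from $p$ to $q$, then they are linked.

(b) If they are linked, then a chain of infinite length leads from $p$ to $q$. It can be chosen with the following property. Let $c$ be a form with $c\circ f=c$ that is nonzero at $p$, and let $Y$ be a subsystem on which $1$ is not an eigenvalue. If $\|x|_Y\|/|c(x)|$ is infinite at both ends, then it is infinite throughout.

*Proof.* For (a), apply Lemma 4(c) to the induced chain on each space $E$. For (b), we first construct a chain for $g$.

*Moving in $V^c$.* Let $C$ be the space of vectors of modulus $\rho$ in $V^c\otimes\mathbb R$. Every nonzero $w\in C$ lies on a chain from $w$ to itself of positive length. Indeed, for infinite $m$ the orbit from $g^{-m}w$ to $g^mw$ leads from $w^-$ through $w$ to $w^+$. The stacks $w^+$ and $w^-$ differ only in signs. As $f$ has no real eigenvalue on $C$, rotations connect $1$ to $-1$ on $C$. Rotating the vectors of the stack separately gives a continuous path of $g$-fixed shapes from $w^+$ to $w^-$. Traversed in infinitesimal steps, this path is a chain.

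Now fix finitely many nonzero subsystems and a tolerance $\varepsilon>0$. On these subsystems, the two given shapes on $V^c$ are approximated within $\varepsilon$ by real vectors $w,w'\in C$. The vectors of $C$ that vanish on one of the subsystems form a proper $f$-invariant subspace, which has codimension at least $2$. So a path joins $w$ to $w'$ outside these subspaces. Subdivide it finely. At each subdivision point, follow its returning chain, and replace the last point by the next subdivision point. This gives a chain up to error $\varepsilon$ on the chosen subsystems. By saturation, there is an exact chain between the two shapes.

*Moving in one block.* Let $x^r+x^c$ and $y^r+y^c$ realize the two shapes. We have a chain from $x^c$ to $y^c$, and $p_i\le q_i$ gives one from $x^r$ to $y^r$. Choose $t$ so large that, on all nonzero subsystems, $t$ times any point of the first chain is infinitely larger than any point of the second. Proceed in three phases.

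1. Follow $x^r+sx^c$ while $s$ grows from $1$ to $t$ by ratios infinitely close to $1$. These points have $g$-fixed shapes, since all directions of both summands are $\rho$-eigenvectors of $g$.
2. Run the two chains, keeping the factor $t$ on $V^c$.
3. Follow $y^r+sy^c$ while $s$ returns to $1$.

*Combining the blocks.* Pad the block chains to a common infinite length $H$. Lift the $i$-th one to points $x_h^{(i)}$ of $V$ that vanish on $Y_i$, and put $x_h=\sum_i\tau^{-i}x_h^{(i)}$. For sufficiently large $\tau$, the direction on a subsystem $Y$ comes from the first block with $Y\not\subseteq Y_i$. So this is a chain for $g$ from $p$ to $q$.

For the additional property, $Y$ cannot belong to a later block than $c$. If it belongs to an earlier block, the ratio is always infinite. If they belong to the same block, then its label is $1$, the form $c$ reads only $V^r$, and $Y$ reads only $V^c$. All three phases keep the ratio infinite.

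Finally, choose a rotation $R$ infinitely close to $1$ with $(TR)^H=1$. Then $(TR)^hx_h$ is a chain for $f$ with the same ends. Norms on subsystems change only by bounded factors. ∎

The same decomposition lets us handle guards.

**Lemma 6.** If all eigenvalues of $f$ are positive, then every formula is a Boolean combination of inductive formulas.

*Proof.* By compactness, it suffices to show that $\le$ is antisymmetric. Suppose $p\le q\le p$ with $p\neq q$. Take a closed pseudo-orbit through both types and repeat it infinitely often. By Lemma 5, all its shapes are pure and have one profile. Each summand $V^c$ is zero, as it would otherwise have a nonreal eigenvalue.

In the space $E$ of a block, let $r,r'$ be the types of the projections of our two points. Lemma 4(c) gives $r\le r'\le r$ and $r\le fr\le r$. By Lemma 3, $r=r'=fr$. Hence $p$ and $q$ have the same $f$-fixed shape, and $p=q$ by Lemma 4(d), a contradiction. ∎

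### 3.5 From real points to integer points

An invariant has to be preserved only at integer points, whereas the chains above pass through real points. We now close this gap.

Let $F$ be a regular integer matrix that preserves $\mathbf 1$. An integer type $q$ has an *integer past* if $F^{-m}q$ is an integer type for every $m\in\mathbb N$.

**Lemma 7.** Let $p,q$ be integer types such that $q$ has an integer past and $p^+,q^-$ are linked. If a QFLIA formula $\varphi$ is preserved by $F$ at integer points and holds at $p$, then it holds at $q$.

*Proof.* The same subsystems vanish at $p$ and at $q$. Restrict to their common zero space and choose a basis of its integer lattice. We may thus assume that no nonzero subsystem vanishes. Take the chain from $p^+$ to $q^-$ given by Proposition 2(b), scaled so that $\mathbf 1(x_h)=1$.

*Finite subsystems.* We claim that if a subsystem is finite at some point of the chain, then $F$ is unipotent on it, and the only forms in it fixed by $F$ are multiples of $\mathbf 1$.

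By saturation, the shapes $p^+$ and $q^-$ are realized by integer points. Suppose that a nonzero subsystem $Y$ without eigenvalue $1$ is finite at one of them. Its value is a nonzero rational vector. By purity on $Y+\mathbb Q\mathbf 1$, this vector has modulus $1$. It generates a rational invariant space whose eigenvalues are algebraic integers of modulus $1$. These are roots of unity, hence equal to $1$, a contradiction. So $Y$ is infinite at both ends, and therefore throughout.

If $\ell\circ F=\ell$, then for each rational $c$ the sign of $\ell-c\mathbf 1$ is constant along the chain. If such an $\ell$ is finite somewhere, it is finite at $p^+$, where it has a rational value $c$. Then $\ell-c\mathbf 1$ spans a vanishing subsystem, so $\ell=c\mathbf 1$. This proves the claim.

*The two ends.* Suppose that $\varphi$ fails at $q$. Then it holds at $F^mp$ and, by the integer past, fails at $F^{-m}q$, for all $m\in\mathbb N$. Passing to the limits $p^+$ and $q^-$, we see that $\varphi$ holds at the clear points of the first galaxy and fails at those of the last. We obtain a contradiction by propagating $\varphi$ along the chain.

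Call a galaxy *special* if $Y_\ell$ is finite there for some nonconstant form $\ell$ of $\varphi$. By the claim, $Y_\ell$ then contains a form $t$ with $t\circ F=t+\mathbf 1$. For standard $c$, the inequality $t(x_h)\ge c$ implies $t(x_{h+1})\ge c+\frac12$. So $t$ is finite in at most one galaxy, and there are finitely many special galaxies. The first and last galaxies are not special, since their shapes are $g$-fixed.

*Away from special galaxies.* Let $x_h$ and $x_{h+m}$ be clear, with $m\ge0$ finite, and let $\varphi$ hold at $x_h$. Rounding $x_h$ to an integer point $y$ does not change the directions on the $Y_\ell$. So $\varphi$ holds at $y$, then at $F^my$, and then at $x_{h+m}$. By Lemma 4(b) and internal induction, $\varphi$ propagates through the $\varepsilon$-clear points of any interval that avoids the special galaxies.

*Across a special galaxy.* Let $z=x_h$ lie in one, and let $Y$ be the largest subsystem that is finite at $z$. Choose integer coordinates so that $Y$ is spanned by $\mathbf 1$ and the first $e$ variables. Then $F$ acts on these variables by a unipotent bijection $G$ of $\mathbb Z^e$. By the claim, for nonzero $\ell\in Y$ the expression $\ell(F^ky)$ is a polynomial in $k$ whose leading coefficient is a nonzero constant independent of $y$.

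Given standard $m,m'$, let $y$ be an integer point whose first $e$ variables equal $G^{-m}(0)$ and whose other variables are within $1$ of those of $F^{-m}z$. Then $y-F^{-m}z$ is finite. For all sufficiently large $m,m'$, the forms of $\varphi$ have the same signs

- at $y$ and at $F^{-m}z$, and
- at $F^{m+m'}y$ and at $F^{m'}z$.

For forms in $Y$ this follows from the leading coefficient. The other forms have infinite values, by Lemma 4(a), so a finite error is irrelevant.

Hence $\varphi(x_{h-m})$ implies $\varphi(x_{h+m'})$ for all large standard $m,m'$. By overspill, this persists up to some infinite bound. It therefore connects the intervals on the two sides of the galaxy. After finitely many such crossings, $\varphi$ holds at a clear point of the last galaxy. ∎

**Lemma 8.** Given the hull of an integer type, one can decide whether the type has an integer past.

*Proof.* By Lemma 2 and transfer, $F^{-m}q$ is an integer type iff the hull contains $F^mb$ for some integer point $b$. This is a linear system, so it is solvable over $\mathbb Z$ iff it is solvable over every $\mathbb Z_{\mathfrak p}$. Primes that do not divide $\det F$ impose no condition.

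For each remaining prime, compactness reduces solvability for all $m$ to the question whether the hull meets $\bigcap_mF^m\mathbb Z_{\mathfrak p}^{d+1}$. By Hensel's lemma, the characteristic polynomial factors as $Q_1Q_2$ with monic factors, where $Q_1(0)$ is a unit and $Q_2$ is a power of $X$ modulo $\mathfrak p$. The intersection is the kernel of $Q_1(F)$. The question is thus a first-order sentence over $\mathbb Z_{\mathfrak p}$, whose theory is decidable [16]. ∎

### 3.6 The decision procedure

Consider a flat program with non-oscillating guards. When $\mathcal L$ is LIA, assume polynomial growth as well.

For each cycle, compute $k\ge d+1$ such that $F=A^k$ is regular on its image $V$. Let $\Gamma$ be the guard for $k$ turns from the base location. We apply Section 3.5 on $V$, in a basis of its integer lattice. Under polynomial growth, $F$ is unipotent on $V$.

The forms of $\Gamma$ generate a subsystem of $V$ whose eigenvalues have real powers, and so are positive by regularity. Apply Lemma 6 to the corresponding quotient of $V$. It shows that, on $V$, the guard $\Gamma$ is a Boolean combination of formulas $\psi_1,\dots,\psi_n$ preserved by $F$. We find such formulas by enumeration.

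**Definition 3 (Witness).** A *witness* is a finite sequence of integer types, the first satisfying $\mathit{Init}$ and the last violating $P$, in which consecutive types $p,q$ are related in one of two ways.

- *Step.* Some integer type of a pair of states satisfies $\mathit{Tr}$ and projects to $p$ and $q$.
- *Loop passage.* For some cycle, $p$ and $q$ lie in $V$, satisfy $\Gamma$, and agree on all $\psi_i$. Moreover, $p^+$ and $q^-$ are linked, and $q$ has an integer past.

For LIA, each type also carries a compatible residue. In a step, the pair of residues must be compatible with the type of the pair. In a loop passage, the residues $\xi,\eta$ must satisfy
$$\eta=\sum_{j=0}^{d}\binom{\nu}{j}(F-1)^j\xi\qquad\text{for some }\nu\in\widehat{\mathbb Z}.\tag{1}$$

**Proposition 3.** The program has no $\mathcal L$ invariant iff it has a witness.

*Proof.*

**$\Rightarrow$:** By Lemma 1, there is a pseudo-run from $\mathit{Init}$ to $\neg P$ for the algebra of $\mathcal L$-definable sets. Guards and integer affine maps respect $\equiv$. By flatness, the pseudo-run therefore splits into finitely many single steps and finitely many sequences in the spaces $V$ that satisfy $\Gamma(x_h)$ and $x_{h+1}\equiv Fx_h$.

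Each $\psi_i$ changes value at most once along such a sequence. Cut on both sides of these changes. By Lemma 5, only finitely many galaxies are impure, and we cut once in each of them. Pieces of finite length expand into steps.

Consider a piece of infinite length $H$, from $p$ to $q$. It passes through $p^+$ and $q^-$ at times $m$ and $H-m$, with $m$ infinite, and the profile is constant between these times. So $p^+$ and $q^-$ are linked, by Proposition 2(a). The points $x_{H-j}$ show that $q$ has an integer past. For LIA, internal induction shows that $x_H$ and $F^Hx_0$ agree modulo every standard integer. Thus (1) holds with $\nu$ the residue of $H$.

**$\Leftarrow$:** Let $I$ be an $\mathcal L$ formula preserved by $\mathit{Tr}$. We show that it is preserved along a witness. For steps this follows from Lemma 2.

For a loop passage, let $C$ say that the $\psi_i$ have the values they have at $p$ and $q$. Let $C'$ say that the set of true $\psi_i$ is strictly larger. Then $I'=(I\wedge C)\vee C'$ is preserved by $F$ at all integer points of $V$, and agrees with $I$ at $p$ and $q$. For QFLIA, Lemma 7 finishes the proof.

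For LIA, let $M$ be a common modulus of the congruences in $I'$. By (1), after applying a standard power of $F$ to the starting point, we may assume that both ends lie in one class modulo $M$. Choose $j\ge1$ such that $F^j$ is the identity modulo $M$ on the lattice of $V$. In integer coordinates on this class, $F^j$ is a unipotent integer map and $I'$ is a QFLIA formula.

The maps $F$ and $F^j$ have the same subsystems and limit shapes. A pseudo-orbit of $F$ between fixed types gives one of $F^j$, by padding and sampling. So the limits are linked for $F^j$. The integer past is automatic for a unipotent integer map, and Lemma 7 applies again. ∎

**Lemma 9.** The existence of a witness is semi-decidable.

*Proof.* Present all types by stacks, with integer types as in Lemma 2. By Proposition 1, replace each condition $p_i\le q_i$ in the definition of linkage by a derivation. Leave the residues aside for now. What remains is a finite amount of discrete data and a finite tuple of real numbers.

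Let $L$ be a real number field containing the moduli and the entries of the operators and projections used. Checking the data requires only two operations on the tuple: computing its $L$-linear relations, and finding the signs of finitely many polynomials in it over $L$. Indeed:

- Linear images, directions, limits and truth values are read off the stacks.
- To compare two types, check that their first nonzero vectors are positive multiples of each other, restrict to the common kernel, and repeat.
- Hulls, the spaces $Z_j$, and profiles are computed from kernels. Lemma 8 then decides the integer past.
- To obtain the type on the space $E$ of block $i$, keep the vectors $u_j$ with $Y_i\subseteq Z_j\subsetneq Z_{j-1}\subseteq Y_{i-1}$, restrict them to $Y_{i-1}$, and project to $E$.

The real numbers can be chosen from a fixed effective supply. Write the field they generate as $L(t_1,\dots,t_e)(\theta)$, with the $t_i$ algebraically independent and $\theta$ algebraic over $L(t_1,\dots,t_e)$. The numbers $\exp(\sqrt2),\exp(\sqrt3),\exp(\sqrt5),\dots$ are computable, and algebraically independent by the Lindemann–Weierstrass theorem. Replace $t_i$ by a rational translate of the $i$-th of them that is close to $t_i$. Replace $\theta$ by the nearby simple root of the corresponding polynomial. This defines a field embedding over $L$, so it preserves linear relations. If the replacements are close enough, it also preserves the finitely many relevant signs.

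In the resulting fields, linear relations are computed by comparing coefficients, and signs of nonzero elements by approximation. So candidates can be enumerated and checked.

For LIA, it remains to decide whether a checked candidate can be equipped with residues. Compatibility is a system of linear equations determined by the hulls. Since $\widehat{\mathbb Z}$ is torsion-free, multiplying (1) by $d!$ gives equivalent polynomial equations with integer coefficients. Ax proved that it is decidable whether a finite system of such equations has a solution in $\mathbb Z_{\mathfrak p}$ for every prime $\mathfrak p$, that is, in $\widehat{\mathbb Z}$ [17]. ∎

Running the searches for an invariant and for a witness in parallel, we obtain:

**Theorem 1.**

(a) Inference of QFLIA invariants is decidable for flat programs with non-oscillating guards.

(b) Inference of LIA invariants is decidable for flat programs of polynomial growth.

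In both cases, an invariant can be computed when one exists.

*Remark 2.* The proof gives no complexity bound. It also leaves LIA inference open for loops of exponential growth, where (1) becomes an exponential equation and Ax's theorem no longer applies.

## 4 Hardness of Inference without the Restrictions

We finish by dropping flatness, and then the condition on guards. The cyclic shift and the parity counter below are adapted from [2].

**Theorem 2.**

(a) Fix a control-flow graph, and let $\mathcal L$ be QFLIA or LIA. Inference of $\mathcal L$ invariants for programs of polynomial growth on this graph, with any number of variables, is decidable iff the graph is flat.

(b) The Positivity problem, which asks whether all terms of an integer linear recurrence sequence are nonnegative [18], reduces to the complement of QFLIA inference for flat programs with unrestricted guards.

*Proof.* (a) Flat graphs are covered by Theorem 1. In a non-flat graph, some location has two outgoing edges inside its strongly connected component. Choose a tree of paths returning to this location, label its edges with the identity, and disable all other edges except the two chosen ones.

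Given a two-counter machine, use variables for its configuration $(q,c_1,c_2)$ and for a table listing the finitely many differences that one machine step can make to it. The first chosen edge adds the top entry to the configuration, and is enabled when that entry is the machine's next move. The second shifts the table cyclically, and is enabled otherwise. Each simple cycle has a unipotent or permutation matrix, so the program has polynomial growth. Let $P$ exclude the rejecting state.

If the machine halts and accepts, the reachable set is finite and is a QFLIA invariant. If it halts and rejects, there is no invariant. These two sets of machines are recursively inseparable.

(b) Write the sequence as $\ell(B^mx_0)$. Start with $x=x_0$ and $n=0$. The first loop has guard $\ell(x)\ge0$ and performs $x:=Bx$ and $n:=n+2$. At any time the program may set $x:=0$ and enter a second loop, which subtracts $2$ from $n$ while $n\ge2$. The property is $n\neq1$.

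If some term is negative, the reachable set is finite and is an invariant. Otherwise, an invariant would have to contain every even $n\ge0$ at the second loop with $x=0$. A QFLIA formula in one variable is eventually constant, so it would also contain a large odd $n$. From there the second loop reaches $n=1$. ∎

## References

1. S. Shoham. Undecidability of inferring linear integer invariants. arXiv preprint, December 2018.
2. N. Fijalkow, E. Lefaucheux, P. Ohlmann, J. Ouaknine, A. Pouly, J. Worrell. On the Monniaux problem in abstract interpretation. SAS 2019. arXiv:1907.08257.
3. E. Lefaucheux, J. Ouaknine, D. Purser, J. Worrell. Porous invariants. CAV 2021. arXiv:2106.00662.
4. A. Finkel, J. Leroux. How to compose Presburger-accelerations: applications to broadcast protocols. FSTTCS 2002.
5. D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.
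6. E. Hrushovski, J. Ouaknine, A. Pouly, J. Worrell. Polynomial invariants for affine programs. LICS 2018.
7. S. Almagor, D. Chistikov, J. Ouaknine, J. Worrell. O-minimal invariants for discrete-time dynamical systems. arXiv:1802.09263.
8. O. Padon, N. Immerman, S. Shoham, A. Karbyshev, M. Sagiv. Decidability of inferring inductive invariants. POPL 2016.
9. A. Karbyshev, N. Bjørner, S. Itzhaky, N. Rinetzky, S. Shoham. Property-directed inference of universal invariants or proving their absence. J. ACM 64, 2017.
10. C. Conley. *Isolated Invariant Sets and the Morse Index.* AMS, 1978.
11. J. Selgrade. Isolated invariant sets for flows on vector bundles. Trans. AMS 203, 1975.
12. L. Robbiano. Term orderings on the polynomial ring. EUROCAL 1985.
13. Y. Matiyasevich. *Hilbert's Tenth Problem.* MIT Press, 1993.
14. C. Lech. A note on recurring series. Ark. Mat. 2, 1953.
15. C. J. Smyth. Conjugate algebraic numbers on conics. Acta Arith. 40, 1982.
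16. J. Ax, S. Kochen. Diophantine problems over local fields II. Amer. J. Math. 87, 1965.
17. J. Ax. Solving Diophantine problems modulo every prime. Ann. of Math. 85, 1967; and The elementary theory of finite fields. Ann. of Math. 88, 1968.
18. J. Ouaknine, J. Worrell. Positivity problems for low-order linear recurrence sequences. SODA 2014.
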